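# MMF-CL: The Price of Static Memory for Worst-Task Forgetting under Conflicting Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

When tasks conflict, a *continual learning* (CL) algorithm must choose a point on their Pareto front. For linear regression with $d$ parameters, the PMF-CL algorithm of Nair, Eryilmaz and Liu reaches the point of least *average* forgetting with $O(d^2)$ numbers, whatever the number of tasks $T$. Its most forgotten task, however, can be forgotten $\Theta(T)$ times more than necessary. In this paper, we determine how far this can be improved. For $T$ polynomial in $d$, the best ratio for *worst-task* forgetting that a deterministic learner can guarantee with $qd^2$ bits is, up to logarithmic factors,

$$\max_{k=0,1,2,\dots}\ \min\{d^k,\ T/q^k\}.$$

Thus PMF-CL is essentially optimal at its own memory footprint, and $d^a$ bits reduce the exponent of $T$ to $1/(a-1)$. A new *min-max-forgetting* learner (MMF-CL) attains the bound. Over longer horizons, every learner with $\mathrm{poly}(d,\log T)$ memory has ratio $2^{\Omega(d/\log d)}$, even with randomization and exact replay. The lower bounds hold although the learner is given a preconditioner for free. They use badly conditioned streams, as they must.

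## 1 Introduction

A model that is updated over a long deployment meets more tasks than it can store. Continual learning therefore relies on summaries of the past, such as replay buffers, quadratic penalties and protected subspaces. Ideally, the summary does not grow with the number of tasks, and no task is forgotten much more than the conflict between tasks requires.

Recently, Nair et al. (2026) formulated CL as the search for a Pareto-optimal solution in hindsight. Their learner, PMF-CL, minimizes a weighted sum of quadratic task losses exactly, with static memory. They point out that, for convex losses, every Pareto-optimal solution minimizes some weighted sum.

However, PMF-CL has to fix the relative weight of a task when that task arrives. The solution that protects the *most forgotten* task uses weights that depend on the whole stream. This raises the question of whether static memory can come close to that point of the Pareto front. Our contributions are as follows.

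- We show that no deterministic learner with $d^2\,\mathrm{polylog}\,d$ bits improves on the worst-task ratio $T$ of PMF-CL by more than logarithmic factors, for any $T\le\mathrm{poly}(d)$. This covers adaptive preference weights and arbitrary nonlinear summaries.
- We determine the optimal deterministic ratio at every larger polynomial memory budget (Theorem 5.2), and we give a learner that attains it (Theorem 4.1).
- We show that randomization saves at most a factor $\tilde O(d)$ in memory. A replay buffer holding as many samples as our learner holds vectors does no better than it, up to logarithmic factors (Corollary 5.4).
- We prove that polynomial static memory forces a ratio of $2^{\Omega(d/\log d)}$ (Corollary 5.5). Earlier lower bounds for unrestricted streaming algorithms stop at $d$.

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 presents MMF-CL, Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in the appendices.

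## 2 Related Work

Quadratic summaries are standard in CL (Kirkpatrick et al., 2017), and they avoid forgetting in regression when the tasks share a minimizer (Peng et al., 2023). Knoblauch et al. (2020) study the memory of optimal CL. A recent audit of that work (arXiv:2612.28835) stresses that lower bounds for continuous models need finite precision or a regularity assumption. Chen et al. (2022) prove that memory linear in $T$ is necessary for a specially constructed classification problem. Our objective is the minimax Pareto point studied in group fairness (Martinez et al., 2020).

The closest results come from geometric streaming, since single-sample tasks give $\ell_\infty$ regression. We quote them on our squared scale.

- Woodruff and Yasuda (2022) obtain ratio $O(d\log T)$ with $O(d^2\log^2T)$ bits for polynomially bounded integer data.
- Makarychev et al. (2022) obtain ellipsoidal approximations with factor $O(d\log\kappa)$ using $O(d^2)$ numbers, where $\kappa$ is the aspect ratio.
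- Chan (2006) removes all dependence on $T$ and $\kappa$, with memory exponential in $d$.
- Cormode et al. (2018) use merge-and-reduce to get factor $d^{O(1/\gamma)}$ in space about $T^\gamma d$ for $\ell_p$ norms.

The known lower bounds for unrestricted algorithms (Agarwal and Sharathkumar, 2015; Li et al., 2021; Woodruff and Yasuda, 2022) cut the stream once. Such an argument cannot give more than $d+1$, because an ellipsoid summarizes the first part within that factor (John, 1948). Makarychev et al. (2024) go beyond John's factor for non-symmetric rounding, but only for monotone algorithms. To our knowledge, neither the optimal dependence on $T$ nor a superpolynomial lower bound was known.

Several ingredients are borrowed. Our algorithm combines the binary counter of Bentley and Saxe (1980), spectral truncation in the spirit of Liberty (2013), and D-optimal design (Kiefer and Wolfowitz, 1960). One level of our randomized lower bound is the familiar indexing argument (Kremer et al., 1999) on nearly orthogonal vectors. Recursively nested streams have been used for multi-pass lower bounds (Chan and Chen, 2007; Guha and McGregor, 2008). The new step is a nesting in which the same coordinates are reused and the approximation losses multiply.

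## 3 Continual Learning as a Min-Max Problem

**Notation.** Task $t$ has data $\mathcal D_t=(X_t,y_t)$ and loss $L_t(\theta)=\frac1{2n_t}\|X_t\theta-y_t\|^2$, where $\theta\in\mathbb R^d$ and $d\ge5$. Its forgetting is $F_t=L_t-\min L_t$, as in Nair et al. (2026).

Put $D=d+1$ and $x=(\theta,1)$. Then $F_t(\theta)=x^\top Q_tx$ for a positive semidefinite (p.s.d.) matrix $Q_t$. We write $S_t=Q_1+\dots+Q_t$. Matrices are identified with their quadratic forms, so inequalities and maxima are pointwise on $\mathbb R^D$.

### 3.1 Worst-Task Forgetting

**Definition 3.1 (Ratio).** Let $F^{\max}=\max_{t\le T}F_t$. A learner has *ratio* $R$ if, on every stream of $T$ tasks, its output satisfies $F^{\max}(\hat\theta)\le R\min_\theta F^{\max}(\theta)$. A randomized learner must satisfy this with probability at least $2/3$ on every fixed stream.

PMF-CL with uniform preferences minimizes $S_T$. Since $F^{\max}\le S_T\le TF^{\max}$, it has ratio $T$.

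This is tight for PMF-CL even with one parameter. Take $T-1$ copies of $\theta^2$ and one task $(T-1)(\theta-1)^2$. PMF-CL returns $1/2$, where $F^{\max}=(T-1)/4$, whereas $F^{\max}(1)=1$. Discarding duplicates repairs this example, so one might expect a general repair to be cheap.

### 3.2 Learners with Bounded Memory

Counting real numbers is too permissive, because one real number can encode a whole dataset. Counting bits in fixed coordinates is too strict, because ill-conditioning then defeats PMF-CL even on average forgetting. We therefore count bits, but supply a good coordinate system for free.

**Definition 3.2 ($M$-bit Learner).** A stream comes with p.s.d. *preconditioners* $G_0=0,G_1,\dots,G_T$ satisfying

$$G_t\le S_t\le (dT)^2G_t. \tag{1}$$

The learner's state $\sigma_t\in\{0,1\}^M$ is any measurable function of $(t,\sigma_{t-1},\mathcal D_t,G_{t-1},G_t)$. Its output is any measurable function of $(\sigma_T,G_T)$. A randomized learner also has a free random string. Guarantees must hold for all preconditioners satisfying (1).

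Every ordinary $M$-bit streaming algorithm is such a learner. Matrix summaries also fit the model, by the next lemma, proved in Appendix D.1.

**Lemma 3.3 (Rounding).** Let $\eta\le1\le B$, and let $P\le BS_t$ be p.s.d. of rank $\rho$. Given $G_t$, one can encode in $O(\rho d\log(BdT/\eta))$ bits a p.s.d. matrix $\hat P$ of rank at most $\rho$ with $|\hat P-P|\le\eta S_t$.

Rounding the running sum at each step maintains $S_t$ within a factor $1\pm T\eta$. Hence the slack in (1) can be removed with $O(d^2\log(dT))$ bits. With the same memory, PMF-CL has ratio $2T$.

Our results are stated in terms of the function

$$\Phi(T,q)=\max_{k=0,1,2,\dots}\min\{d^k,\,T/q^k\},\qquad q\ge1 .$$

As $T$ grows, $\Phi$ alternates between staying flat while $T$ grows by a factor $q$ and rising linearly while $T$ grows by a factor $d$.

## 4 MMF-CL for Regression

MMF-CL postpones the choice of preference weights. It remembers a task individually only in directions where that task makes up a noticeable share of the total. The remainder is covered by one shared matrix $W$. After about $qd$ items, the learner chooses weights in hindsight and consolidates the items into one, which enters the next level.

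A *summary of order $n$* covers $2^n$ consecutive tasks. It consists of a list $(P_i)$ of p.s.d. matrices and a p.s.d. matrix $W$. An empty maximum or sum is zero.

> **Algorithm 1: MMF-CL** with parameter $q\ge1$ and $\ell=\lceil\log_2(qD)\rceil$
>
> 1. For each new task, create a summary of order $0$ with list $(Q_t)$ and $W=0$.
> 2. While two summaries have equal order, merge them into one of the next order:
>    - **Pool.** Concatenate the lists. Set $\Sigma=\sum_iP_i$ and $W=W_1+W_2+\Sigma/(q\ell)$.
>    - **Truncate.** In each $\Sigma^{\dagger/2}P_i\Sigma^{\dagger/2}$, set the eigenvalues that are at most $1/(q\ell)$ to zero. Conjugate back by $\Sigma^{1/2}$, and drop zero matrices.
>    - **Consolidate,** if the new order is a multiple of $\ell$. Choose a convex combination $J=\sum_i\alpha_iP_i$ of maximum determinant on the range of $\sum_iP_i$. Replace the list by $(DJ+W)$, and set $W=0$.
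> 3. Output a $\theta$ minimizing the maximum, over stored summaries, of $\max_iP_i+W$ at $(\theta,1)$.

**Theorem 4.1 (Forgetting for MMF-CL).** Let $1\le q\le T$ and $H=\lfloor\log T/\log(qD)\rfloor$. Algorithm 1 stores $O(qd\log^2(dT))$ vectors in $\mathbb R^D$. It can be run as a deterministic learner with $O(qd^2\log^4(dT))$ bits and ratio $8\cdot6^H\,\Phi(T,q)$.

The proof is in Appendix A. The preconditioners are used only for rounding.

## 5 Lower Bounds on Worst-Task Forgetting

Throughout this section $M\ge d$. We call positive integers $(k,b,r,N)$ *admissible* if

$$kb<d,\qquad r\le d,\qquad N\ge4d,\qquad T\ge15N^k/r. \tag{2}$$

The hard stream is built from trees of height $k$ and arity $N$, with $b$ coordinates per level and $r$ leaves per task.

A node presents $N$ directions in $\mathbb R^b$, too many to remember. A much heavier task then confines the node's variable to a line that the learner could not predict. Typical directions have inner product about $b^{-1/2}$ with this line, but the learner cannot exclude that one has inner product $1/2$. Its knowledge of the forgetting is therefore off by a factor of about $b$.

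The heavy task also makes the $b$ coordinates available again at a finer scale. The finished subtree now behaves like one sample of uncertain weight, and it serves as a child at the next level. There the uncertainties multiply.

### 5.1 Deterministic Learners

**Theorem 5.1 (Deterministic Lower Bound).** If $(k,b,r,N)$ is admissible and $N\ge65M/b$, then every deterministic $M$-bit learner has ratio at least

$$\frac1{64r}\left(\frac{b}{64\ln(6N^k)}\right)^k.$$

The construction is in Appendix B and the proof in Appendix C.1. Together with Theorem 4.1, this gives our main result, derived in Appendix D.2.

**Theorem 5.2 (Optimal Trade-off).** For every $c\ge3$ there is a constant $C$ such that the following holds for all large $d$. If $2\le T\le d^c$ and $Cd^2\log^4d\le M\le d^c$, then the best ratio $R^\star$ of a deterministic $M$-bit learner satisfies

$$\frac{\Phi(T,M/d^2)}{\log^Cd}\ \le\ R^\star\ \le\ \Phi(T,M/d^2)\,\log^Cd .$$

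For $M=d^2\,\mathrm{polylog}\,d$, this gives $R^\star=\tilde\Theta(T)$, which PMF-CL already attains. For $M=d^a$, the value of $\Phi$ lies between $T^{1/(a-1)}/d$ and $T^{1/(a-1)}$. It equals the latter whenever $T$ is an integer power of $d^{a-1}$.

### 5.2 Randomized and Replay-Based Learners

We now also allow a buffer of $m$ past samples, stored exactly and managed by any rule.

**Theorem 5.3 (Randomized Lower Bound).** Let $M'=M+m\lceil\log_2(dT+1)\rceil$. If $(k,b,r,N)$ is admissible and $N\ge200k^2M'$, then every randomized $M$-bit learner with an $m$-sample buffer has ratio at least

$$\frac1{64r}\left(\frac b{16\ln N}\right)^k.$$

The proof is in Appendix C.2. The next two consequences are derived in Appendix D.2.

**Corollary 5.4 (Polynomial Horizons).** If $2\le T\le d^c$ and $M,m\le d^c$, then for large $d$ this ratio is at least $\Phi(T,(M+m)/d)/\log^{C}d$, where $C$ depends only on $c$.

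**Corollary 5.5 (Price of Static Memory).** If $T\ge2^d$, this ratio is at least $2^{k-6}$, where

$$k=\left\lfloor\frac{d-1}{\lceil32\ln(200d^2M')\rceil}\right\rfloor .$$

In particular, if $M$ and $m$ are $\mathrm{poly}(d,\log T)$, the ratio at $T=2^d$ is $2^{\Omega(d/\log d)}$.

So on the same quadratic tasks, polynomial static memory suffices for the average and loses a nearly exponential factor on the maximum. A variant of the doubling technique of Chan (2006) comes within a factor $\log d$ of this exponent, in exact arithmetic (Appendix D.3).

**Proposition 5.6 (Static Upper Bound).** In exact arithmetic, Gaussian elimination with threshold pivoting stores $D$ vectors and has ratio $2^{O(d)}$ for every $T$.

## 6 Conclusion

We determined how much memory a deterministic continual learner needs to protect its most forgotten task. The static footprint of PMF-CL does not extend to this point of the Pareto front, even approximately and even for exactly quadratic losses.

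The hard streams are extremely ill-conditioned, and the algorithms in Section 2 show that some such feature is unavoidable. Our lower bounds therefore concern guarantees that, like those of PMF-CL, make no assumption on conditioning. Two gaps remain: a factor $d$ in memory for general randomized learners, and a factor $\log d$ in the exponent for unbounded horizons.

**AI use statement.** The results and text were produced by an AI system. The proofs have not been machine-checked.

## References

- P. Agarwal and R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. *Algorithmica*, 2015.
- J. Bentley and J. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.
- T. Chan. Faster core-set constructions and data-stream algorithms in fixed dimensions. *Comput. Geom.*, 2006.
- T. Chan and E. Chen. Multi-pass geometric algorithms. *Discrete Comput. Geom.*, 2007.
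- X. Chen, C. Papadimitriou and B. Peng. Memory bounds for continual learning. *FOCS*, 2022.
- G. Cormode, C. Dickens and D. Woodruff. Leveraging well-conditioned bases. *ICML*, 2018.
- S. Guha and A. McGregor. Tight lower bounds for multi-pass stream computation via pass elimination. *ICALP*, 2008.
- F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. *PNAS*, 2017.
- J. Knoblauch, H. Husain and T. Diethe. Optimal continual learning has perfect memory and is NP-hard. *ICML*, 2020.
- I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.
- Y. Li, R. Wang and D. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM J. Comput.*, 2021.
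- E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.
- Y. Makarychev, N. Manoj and M. Ovsiankin. Streaming algorithms for ellipsoidal approximation of convex polytopes. *COLT*, 2022.
- Y. Makarychev, N. Manoj and M. Ovsiankin. Near-optimal streaming ellipsoidal rounding for general convex polytopes. *STOC*, 2024.
- N. Martinez, M. Bertran and G. Sapiro. Minimax Pareto fairness. *ICML*, 2020.
- S. Nair, A. Eryilmaz and J. Liu. PMF-CL: Pareto-minimal-forgetting continual learner for conflicting tasks. arXiv:2605.19145, 2026.
- *Optimal continual learning, revisited.* arXiv:2612.28835, 2026.
- L. Peng, P. Giampouras and R. Vidal. The ideal continual learner. *ICML*, 2023.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.
- D. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. *FOCS*, 2022.

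## A Analysis of MMF-CL (Theorem 4.1)

**Invariants.** We first assume exact arithmetic. Consider a summary of order $h\ell+j$, with $0\le j<\ell$. Let $f$ be the maximum of the $Q_t$ it covers, and let $\beta=(3D)^h$. We claim that its list has at most $2^j$ entries and that

$$f\le\max_iP_i+W,\qquad P_i\le\beta f,\qquad W\le\frac{j2^j}{q\ell}\,\beta f. \tag{3}$$

This holds at order zero. Truncation replaces $P_i$ by some $P_i'$ with $P_i'\le P_i\le P_i'+\Sigma/(q\ell)$, so a merge preserves the first two inequalities. Since $\Sigma\le2^{j+1}\beta f$, the third holds with $j+1$ in place of $j$.

Suppose $j+1=\ell$, so that we consolidate. Then $W\le(2^\ell/q)\beta f\le2D\beta f$. The derivative of $\log\det$ at $J$ in the direction $P_i-J$ is nonpositive. Hence $\operatorname{tr}(J^\dagger P_i)\le D$, and so $P_i\le DJ$. Also $J\le\beta f$. Therefore $f\le DJ+W\le3D\beta f$, which is (3) at the next order.

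**Ratio.** Let $g$ be the function minimized in step 3. Each stored summary satisfies $(qD)^h2^j\le T$ and $2^j\le qD$. Thus $h\le H$, and

$$D^h\le\min\{D^h,T/q^h\},\qquad D^h2^j/q\le\min\{D^{h+1},T/q^{h+1}\}.$$

Since $D\le2d$, we get $\beta(1+2^j/q)\le R_0:=3\cdot6^H\Phi(T,q)$. By (3), $F^{\max}\le g\le R_0F^{\max}$.

**Memory.** In a merge, $\sum_i\operatorname{tr}(\Sigma^\dagger P_i)\le D$, so at most $q\ell D$ eigenvalues survive truncation. Each summary is thus described by at most $(q\ell+1)D$ vectors and their grouping. At most $1+\log_2T$ summaries are stored.

**Rounding.** After each task, encode every stored matrix by Lemma 3.3. Say that a summary has *slack* $\varepsilon$ if (3) holds after adding $\varepsilon S_t$ to each right-hand side.

One round of encoding adds at most $2\eta$ to the slack, and there are at most $T$ rounds. Pooling multiplies the slack of the third inequality by at most $2+2D$ and leaves the others unchanged. With consolidation, the factor is at most $2+3D\le4D$. All slacks are therefore at most $4T\eta(4D)^{\log_2T}$.

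Choose $\eta$ to make this bound equal to $1/(2T)$. Every stored matrix is then at most $(3D)^{H+1}S_t$, so $O(\log^2(dT))$ bits per coordinate suffice. Finally, $S_T\le TF^{\max}$ gives

$$F^{\max}/2\le g\le(R_0+1)F^{\max}.$$

The ratio is at most $2(R_0+1)\le8\cdot6^H\Phi(T,q)$. ∎

## B Construction of the Hard Streams

Fix admissible $(k,b,r,N)$ and a number $\mu$ with $b^{-1/2}\le\mu\le1/2$. Put

$$\epsilon=\mu^k/(5k),\qquad \delta=e^{-b}/N.$$

**Coordinates.** We use $kb+1$ coordinates of $\theta$: a scalar $\theta_0$ and blocks $\vartheta=(\vartheta_1,\dots,\vartheta_k)$ with $\vartheta_h\in\mathbb R^b$. Let

$$s_1=\theta_0,\qquad s_2=1-\theta_0,\qquad s_3=0,\qquad z=(s_1,s_2,\vartheta).$$

The vector $z$ is a linear function of $x=(\theta,1)$. Every $\theta$ has $|s_1|\ge1/2$ or $|s_2|\ge1/2$.

**Trees.** Take three complete $N$-ary trees of height $k$, with leaves at height $0$. We traverse them one after another, depth first. Write $\bar v$ for the parent of $v$.

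- Each internal node has a unit *pointer* $p_v\in\mathbb R^b$.
- Each non-root node has a *direction* $u_v\in\mathbb R^b$. It is a unit vector for the first $N-1$ children of a node, which we call *ordinary*. It is zero for the last child.
- Each height $h\ge1$ has a matrix $\Gamma_h$, and each internal node has a matrix $E_v$. These have size $b\times(kb+2)$ and entries uniform on $[-\epsilon/D,\epsilon/D]$.

All these variables are independent, and the pointers and directions take finitely many values. Each $E_v$, and the stack of all the $\Gamma_h$, has operator norm at most $\epsilon$.

Define $Y_h$ by $Y_hz=\vartheta_h+\Gamma_hz$. For the root of tree $i$, define $a_v$ by $a_v^\top z=s_i$. Recursively, let

$$Z_v=p_va_v^\top+E_v+\lambda_vY_h\quad(v\text{ of height }h\ge1),\qquad a_v=Z_{\bar v}^\top u_v\quad(v\text{ not a root}). \tag{4}$$

The *scales* $\lambda_v\ge1$ are deterministic. Each is at least $1/\epsilon$ times its predecessor in the traversal, and they are fixed in Lemma B.4.

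**Tasks.** The first three tasks are $s_1^2$, $s_2^2$ and $\|\vartheta\|^2$. On entering an internal node $v$, we present its *guard* task $\|Z_vz\|^2$. If $v$ has height $1$, we then present its leaves in $\lceil N/r\rceil$ batches of size at most $r$. A batch $\mathcal B$ is the task

$$\frac1{r\mu^{2k}}\sum_{w\in\mathcal B}(a_w^\top z)^2.$$

A leaf may be declared *absent*, in which case its row is replaced by zero. The *segment* of $v$ consists of the tasks from its subtree. There are at most $3+6N^{k-1}+6N^k/r\le T$ tasks, and we pad the stream with zero tasks.

Almost surely, for all values of the pointers and directions, the $\vartheta$-columns of every $Z_v$ have rank $b$. Each task is then a sum of at most $d$ squared affine functions of $\theta$ with a common zero. After padding and scaling its rows, it is the forgetting of a regression task with $n_t=d$ samples.

**Preconditioners.** For $t\le3$, let $G_t=S_t$. Afterwards, let $G_t$ be $\|z\|^2$ plus the most recent guard at each height reached so far.

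**Lemma B.1 (Validity).** These preconditioners satisfy (1).

*Proof.* $G_t$ is a sum of distinct past tasks, so $G_t\le S_t$.

Now let $t>3$ and $G_t(x)\le1$. Let $\nu_h$ be the largest value of $\|Z_vz\|$ among nodes of height $h$ entered so far, and put $\nu_{k+1}=1$. By (4), each such node satisfies

$$\|Z_vz-\lambda_vY_hz\|\le\nu_{h+1}+1 .$$

For the most recent one, this gives $\lambda_v\|Y_hz\|\le\nu_{h+1}+2$. That node has the largest scale, so $\nu_h\le2\nu_{h+1}+3$. Hence $\nu_h\le2^{k+2}$.

Every past task is therefore at most $16\cdot4^k\mu^{-2k}\le16(4b)^k\le16N^k\le2dT$, by (2). Thus $S_t(x)\le2dT^2$, and homogeneity finishes the proof. ∎

**Lemma B.2 (Locality).** Changing the directions or the presence of proper descendants of an internal node $v$ changes no task outside its segment. It changes no $G_t$ before the segment, or from the last step of the segment onward.

*Proof.* By (4), a direction affects only its own subtree, and presence affects no guard. At the last step of the segment, the most recent guards below $v$ belong to last children. For these nodes $a_w=0$, so $Z_w$ depends on no direction. Later guards lie outside the subtree. ∎

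The *gain* $g_v$ of a node is the product of $\langle u_w,p_{\bar w}\rangle$ over the non-root nodes $w$ on the path from its root to $v$.

**Lemma B.3 (Gap).** Let $\{i,i'\}=\{1,2\}$. Suppose that every present leaf of tree $i'$ has $|g_w|\le\mu^k$, and that some present leaf of tree $i$ has $|g_w|\ge2^{-k}$. Then every $\theta$ with $|s_i|\ge1/2$ satisfies

$$\frac{F^{\max}(\theta)}{\min F^{\max}}\ge\frac1{64r\,(4\mu^2)^k}.$$

*Proof.* The first two tasks make the denominator positive. For an internal node of height $h$, let $e_v=E_vz+\lambda_vY_hz$, so that $Z_vz=p_v(a_v^\top z)+e_v$. By induction down tree $j$,

$$|a_w^\top z-g_ws_j|\le\sum_{v\text{ a proper ancestor of }w}\|e_v\|. \tag{5}$$

*The optimum is at most $4$.* Set $s_{i'}=1$ and $s_i=0$. Solve $Y_hz=0$ for all $h$, which is possible because the stack of the $\Gamma_h$ has norm less than $1$. Then $\|\vartheta\|\le\epsilon\|z\|$, so $\|z\|\le2$ and $\|e_v\|\le2\epsilon\le\mu^k/k$.

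By (5), every internal node has $\|Z_vz\|\le2$, and every present leaf has $|a_w^\top z|\le2\mu^k$. So all tasks are at most $4$.

*The given point is bad.* Let $\rho^2=F^{\max}(\theta)$. Then $\|z\|\le2\rho$. At every internal node, each of $\|Z_vz\|$, $|a_v^\top z|$ and $\|E_vz\|$ is at most $\rho$. Hence $\lambda_v\|Y_hz\|\le3\rho$.

An internal node $v$ of tree $i$ is followed by a node of the same height in tree $3$, whose scale is at least $\lambda_v/\epsilon$. Therefore $\|e_v\|\le2\epsilon\rho+3\epsilon\rho=\mu^k\rho/k$. At the leaf of large gain, (5) gives

$$2^{-k-1}-\mu^k\rho\le|a_w^\top z|\le\sqrt r\,\mu^k\rho .$$

Thus $\rho^2\ge1/(16r(4\mu^2)^k)$. ∎

It remains to show that a pointer cannot be read from the data before its segment ends. For a node $v$ of height $h\ge1$, let $\mathcal F_v$ consist of:

- all directions, and all pointers except $p_v$;
- the matrices $\Gamma$ and $E$ at heights other than $h$;
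- the matrices $Z_w$ of the nodes of height $h$ up to and including $v$.

By (4), $\mathcal F_v$ determines all tasks and preconditioners through the end of the segment of $v$, once we know which leaves are present. It also determines what they would be after any change of directions below $v$.

**Lemma B.4 (Hiding).** The scales can be chosen so that the following holds for every internal node $v$ and every measurable $[0,1]$-valued function $\phi$. Replacing $p_v$ by an independent copy in the second argument changes $\mathbb E\,\phi(\mathcal F_v,p_v)$ by at most $\delta$. This also holds conditionally on the other pointers.

*Proof.* Condition on the first two items of $\mathcal F_v$. This fixes $a_w$ for every node of height $h$. For two possible values $p,p'$ of $p_v$, let $\Delta=(p-p')a_v^\top/\lambda_v$. Consider the substitution

$$p\mapsto p',\qquad\Gamma_h\mapsto\Gamma_h+\Delta,\qquad E_w\mapsto E_w-\lambda_w\Delta\quad(w\text{ of height }h\text{ before }v).$$

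It leaves $\mathcal F_v$ unchanged. So the total variation distance between the laws of $\mathcal F_v$ under $p$ and under $p'$ is at most that between a uniform distribution on a cube and its translate.

The norm of $a_v$ is bounded in terms of the earlier scales. With those fixed, the translation tends to zero uniformly as $\lambda_v\to\infty$. Choose the scales in order so that each distance is at most $\delta$, and average over $p$ and $p'$. ∎

## C Forgetting Analysis for the Hard Streams

### C.1 Deterministic Learners (Theorem 5.1)

We use the following inequality (Talagrand, 1995, Proposition 2.1.1). If $A$ is a nonempty subset of the $b$-dimensional discrete cube and $p$ is uniform on the cube, then

$$\Pr[\text{the Hamming distance from }p\text{ to }A\text{ is at least }\tau]\le e^{-\tau^2/b}/\Pr[A]. \tag{6}$$

Let $V=6N^k$, which bounds the number of nodes. We may assume $b>64\ln V$, since otherwise the claimed ratio is below $1$. Set $\mu^2=16\ln V/b$. All leaves are present. Pointers and ordinary directions are uniform on $\{\pm b^{-1/2}\}^b$.

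Say that the learner is *fooled at* an internal node $v$ if the ordinary directions below $v$ can be reassigned within this cube so that:

1. the state at the end of the segment of $v$ is unchanged; and
2. on some path from $v$ to a leaf, every node $w\ne v$ has $\langle u_w,p_{\bar w}\rangle\ge1/2$.

By convention, the learner is fooled at every leaf. Let $\pi_h$ be the largest probability that it is not fooled at a given node of height $h$. We claim that

$$\pi_h\le N\pi_{h-1}+3e^{-b/32}. \tag{7}$$

**Many tuples share a state.** Fix $v$ of height $h$. Let $\mathbf u$ be the tuple of directions of its ordinary children, and hold all other independent variables fixed. Let $\mathcal G$ be the set of tuples for which the learner is fooled at every ordinary child. Partition $\mathcal G$ into at most $2^M$ classes, according to the state at the end of the segment of $v$.

Call $\mathbf u$ *typical* if it lies in a class $\mathcal C$ of probability at least $2^{-M}e^{-b}$. Averaged over all variables, $\mathbf u$ fails to be typical with probability at most $N\pi_{h-1}+e^{-b}$.

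For typical $\mathbf u$, let $A$ be the set of vectors that occur as an entry of some tuple in $\mathcal C$. Since $\mathcal C\subseteq A^{N-1}$, $N-1\ge64M/b$ and $M\ge b$,

$$\Pr[A]\ge e^{-(M+b)/(N-1)}\ge e^{-b/32}.$$

**One of them aligns with the pointer.** Typicality and the set $A$ are functions of $\mathcal F_v$. Apply Lemma B.4 and (6) with $\tau=b/4$. The probability that $\mathbf u$ is typical and $p_v$ has distance at least $b/4$ from $A$ is at most $e^{-b/32}+\delta$.

In the remaining case, some tuple in $\mathcal C$ gives some child $w$ a direction whose inner product with $p_v$ is at least $1/2$. Switch to that tuple. The state at the end of the segment of $v$ is unchanged.

The new tuple lies in $\mathcal G$, so the learner is fooled at $w$. Make the corresponding reassignment below $w$. By Lemma B.2, the state at the end of the segment of $v$ is again unchanged. Thus the learner is fooled at $v$, which proves (7).

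**Conclusion.** Since $\pi_0=0$ and $e^{-b/32}\le V^{-2}$, (7) gives $\pi_k\le1/V$. By Hoeffding's inequality, some $|\langle u_w,p_{\bar w}\rangle|$ exceeds $\mu$ with probability at most $2Ve^{-b\mu^2/2}\le1/V$.

Hence there is a valid stream on which the learner is fooled at the first two roots and every leaf has $|g_w|\le\mu^k$. The output on this stream has $|s_i|\ge1/2$ for some $i\in\{1,2\}$.

Make the reassignment in tree $i$. By Lemma B.2, the output is unchanged. Tree $i$ now has a leaf of gain at least $2^{-k}$, and the other trees are untouched. Lemma B.3 gives the stated ratio. ∎

### C.2 Randomized and Replay-Based Learners (Theorem 5.3)

We may assume $b>16\ln N$. Set $\mu^2=4\ln N/b$. By Hoeffding's inequality and a union bound, there are unit vectors $\omega_1,\dots,\omega_{N-1}\in\mathbb R^b$ whose pairwise inner products are at most $\mu$ in absolute value.

Give the $j$th ordinary child of each node the direction $\omega_j$. Let $p_v=\omega_{j_v}$, with $j_v$ uniform.

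We let the learner see, for free, all matrices $Z_w$ presented so far. A buffered sample is then either zero or identified by its position in the stream. So it suffices to consider an $M'$-bit learner with this extra access.

**Hybrid distributions.** Give each non-root node a bit. A leaf is present exactly when all bits on its path equal $1$. Under the distribution $\mathcal H_0$, the last child and the $j_v$th child of each node $v$ have bit $0$. The other bits are independent and uniform. Every present leaf then has $|g_w|\le\mu^k$.

Choose $i\in\{1,2\}$ such that the output has $|s_i|\ge1/2$ with probability at least $1/2$ under $\mathcal H_0$. Following the indices $j_v$ from the root of tree $i$ gives a path $v_0,\dots,v_k$. Let $\mathcal H_n$ be obtained by setting the bits of $v_1,\dots,v_n$ to $1$. Under $\mathcal H_k$, the leaf $v_k$ is present and has gain $1$.

**Adjacent hybrids are close.** To compare $\mathcal H_n$ with $\mathcal H_{n+1}$, condition on $v_n=v$. Condition also on all pointers other than $p_v$, all bits other than those of the ordinary children of $v$, and the learner's random string. These variables have the same law in both hybrids, and the conditioning leaves $j_v$ uniform.

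Let $\Omega$ denote all pointers and random matrices. In the equal mixture of the two hybrids, the bits $\xi_1,\dots,\xi_{N-1}$ of the ordinary children of $v$ are uniform and independent of $\Omega$. The hybrids are recovered by conditioning on $\xi_{j_v}=0$ and on $\xi_{j_v}=1$.

The state $\sigma$ at the end of the segment of $v$ is a function of $(\mathcal F_v,\xi)$. For fixed $\mathcal F_v$, let $I_j\in[0,1]$ be the mutual information between $\xi_j$ and $\sigma$, in bits. Independence of the $\xi_j$ gives $\sum_jI_j\le M'$. By Lemma B.4,

$$\mathbb E\,I_{j_v}\le\frac{M'}{N-1}+\delta\le\frac{M'+1}{N-1}.$$

For fixed $\Omega$, Pinsker's inequality bounds the total variation distance between the two laws of $\sigma$ by $\sqrt{2I_{j_v}\ln2}$. By Lemma B.2, the output is a function of $(\sigma,\Omega)$. By Jensen's inequality, the output distributions differ by at most

$$\sqrt{\frac{2(M'+1)\ln2}{N-1}}\le\sqrt{\frac{2M'}N}\le\frac1{10k}.$$

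**Conclusion.** Under $\mathcal H_k$, the output has $|s_i|\ge1/2$ with probability at least $2/5$. The same is then true for some fixed stream drawn from $\mathcal H_k$. Since $2/5>1/3$, Lemma B.3 gives the stated ratio. ∎

## D Proofs of Other Results

### D.1 Proof of Lemma 3.3

By (1), $P=G_t^{1/2}KK^\top G_t^{1/2}$ for some $K\in\mathbb R^{D\times\rho}$ with $\|K\|\le dT\sqrt B$. Round the entries of $K$ to multiples of $\eta/(3DdT\sqrt B)$. This changes $KK^\top$ by at most $\eta$ in operator norm. It therefore changes $P$ by at most $\eta G_t\le\eta S_t$. ∎

### D.2 Proofs of Theorem 5.2 and Corollaries 5.4 and 5.5

Let $k_0=\lceil c\rceil$. When $T\le d^c$, the maximum defining $\Phi$ is attained at some $k\le k_0$. Changing $q$ by a factor $\mathrm{polylog}\,d$ therefore changes $\Phi$ by a factor $\mathrm{polylog}\,d$.

**Upper bound in Theorem 5.2.** Apply Theorem 4.1 with $q=\min\{T,\,M/(C'd^2\log^4d)\}$, for a large constant $C'$. Note that $H\le c$ and $\Phi(T,T)=1$.

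**Lower bound in Theorem 5.2.** Put

$$b=\lfloor(d-1)/k_0\rfloor,\qquad N=\lceil65M/b\rceil,\qquad q=15N/d=\Theta(M/d^2).$$

Let $k$ be the least maximizer in $\Phi(T,q)$. If $k=0$, then $\Phi=1$ and there is nothing to prove. Otherwise, minimality gives $T/q^k>d^{k-1}$.

Hence $r=\lceil(dq)^k/T\rceil$ is at most $d$. Also $T\ge(dq)^k/r\ge15N^k/r$, so $(k,b,r,N)$ is admissible. Finally,

$$d^k/r\ge\Phi(T,q)/2,\qquad b=\Theta(d),\qquad \ln(6N^k)=O(\log d).$$

Theorem 5.1 gives the claim.

**Corollary 5.4.** Repeat the last argument with $N=200k_0^2M'$ and Theorem 5.3.

**Corollary 5.5.** Take $N=200d^2M'$, $b=\lceil32\ln N\rceil$, $k=\lfloor(d-1)/b\rfloor$ and $r=1$. The claim is trivial if $k=0$. Otherwise $15N^k\le15e^{d/32}\le2^d$, so the parameters are admissible. Theorem 5.3 gives ratio at least $2^k/64$. ∎

### D.3 Proof of Proposition 5.6

Write each $Q_t$ as a sum of at most $D$ matrices $aa^\top$, and send each vector $a$ to level $1$. Level $j\le D$ holds a pivot $p_j$, initially zero.

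On receiving $a$, level $j$ swaps $a$ and $p_j$ if $|a_j|>2|(p_j)_j|$. It then sends $a-(a_j/(p_j)_j)\,p_j$ to level $j+1$, with $0/0=0$. The multiplier has absolute value at most $2$, and at most $1/2$ after a swap.

Fix $x$, and let $\nu_j$ be the largest value of $|a^\top x|$ over all vectors received at level $j$. Then $\nu_{D+1}=0$ and $\nu_{j+1}\le3\nu_j$.

A former pivot $p$ and its successor $p'$ satisfy $|p^\top x|\le\nu_{j+1}+|p'^\top x|/2$. So every former pivot satisfies $|p^\top x|\le|p_j^\top x|+2\nu_{j+1}$, where $p_j$ is the final pivot. It follows that $\nu_j\le2|p_j^\top x|+5\nu_{j+1}$. Therefore

$$3^{-D}\max_j|p_j^\top x|\le\nu_1\le5^D\max_j|p_j^\top x|.$$

Since $\nu_1^2\le F^{\max}\le D\nu_1^2$, minimizing $\max_j|p_j^\top x|$ over $x=(\theta,1)$ gives ratio at most $D\cdot15^{2D}$. ∎
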